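\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\AN}{\mathrm{AN}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}
\newcommand{\toD}{\overset{\mathbb{D}}{\to}}
\newcommand{\hvar}{\widehat{\mathrm{var}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
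\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof of error control for ancestor regression\\ in structural vector autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Schultheiss, Ulmer, and B\"uhlmann on ancestor regression for time series: the estimates are consistent, and the test statistics of non-ancestors are asymptotically standard Gaussian. We express the estimator through a least squares fit on the true innovations and read the limit off the normal equations. The innovations need only second instead of fourth moments.

The original proof uses a regularity property of the nonlinearity that does not follow from its assumptions. We require a weaker form of that property, which is automatic for the default power functions. An example shows that the theorem is false without a condition of this kind.
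\end{abstract}

\section{Introduction}
Ancestor regression tests for causal relations by regressing a nonlinear function of one variable on all variables. It was proposed for independent data by \citet{SB23} and carried over to structural vector autoregressive (SVAR) models by \citet{SUB25}. Its error control rests on Theorem 3 of the latter paper, according to which the usual z-statistic of a non-ancestor has a standard Gaussian limit. This is not a textbook case of least squares: the linear model is misspecified, the data are dependent, and the response as well as the predictors are residuals from earlier fits.

\subsection{Our contribution}
The only proof we know of is the original one. It compares three kinds of estimated residuals with their population versions. The resulting errors and their products are bounded in the numerator of the estimator, at two different rates, in its denominator, and in the variance estimate. It also relies on a structural lemma for partial regression residuals and on three lemmas about near-epoch dependence.

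We replace the approximation of the predictors by an identity. A least squares fit depends only on the span of its predictors, and present and lagged observations span the same space as the \emph{true} innovations and the lagged observations. In these coordinates, the non-ancestors form a block of predictors that is independent of the other predictors and of the regression error. One system of normal equations then gives consistency, and its rows for this block give the Gaussian limit. Since rates are needed only for products of independent factors, fourth moments play no role. The ergodic theorem supplies all laws of large numbers.

We obtain all conclusions of the theorem, for the same estimators and every lag. The statement cannot be kept word for word, however, because it is false in its printed generality (Proposition \ref{prop:counter}). We therefore make explicit two conditions on which the original proof depends: the residual variance is positive, and the Taylor remainder of the nonlinearity is controlled. For the latter we ask less than that proof uses (Proposition \ref{prop:suff}).

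Passing to unobserved linear combinations of the predictors is a known device in time series, see \citet{SSW90}. Closest to our use is \citet{MP21}, who treat lag-augmented local projections as regressions on the innovation and exploit that the scores are uncorrelated. For the population parameter of ancestor regression, innovation coordinates appear in \citet{SB23}. The vanishing mean of the linear Taylor term and the final appeal to a central limit theorem for finitely dependent sequences are taken from \citet{SUB25}.

\subsection{Structural vector autoregressive model}
Let $\bx_t\in\mathbb{R}^d$, $t\in\mathbb{Z}$, be a strictly stationary solution of
\begin{equation}\label{eq:svar}
\bx_t=\sum_{i=0}^p\mathbf{B}_i\bx_{t-i}+\beps_t ,
\end{equation}
and put $\bM\coloneqq I-\mathbf{B}_0$. The model assumptions are as follows.
\begin{description}
\item[(A1)] The $\epsilon_{t,k}$ are mutually independent, with laws that do not depend on $t$. They have mean zero and finite, positive variances. We write $\bD\coloneqq\EE[\beps_t\beps_t^\top]$, a diagonal matrix.
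\item[(A2)] The graph of $\mathbf{B}_0$ has no directed cycle. In particular, $\bM$ is invertible.
\item[(A3)] The model is stable: $\det(\bM-\sum_{i=1}^p\mathbf{B}_is^i)\neq0$ for all complex $s$ with $|s|\leq1$.
\end{description}
Then $\bx_t$ is a centered, square integrable moving average of $\beps_t,\beps_{t-1},\ldots$ \citep[Chapter 2]{L05}. Stack $\bx_{t-1},\ldots,\bx_{t-p}$ into a vector $\bX_t$. Solving \eqref{eq:svar} for $\bx_t$ gives, for a fixed matrix $\mathbf{A}$,
\begin{equation}\label{eq:var}
\bx_t=\mathbf{A}\bX_t+\bxi_t,\qquad \bxi_t\coloneqq\bM^{-1}\beps_t .
\end{equation}
The matrix $\EE[\bX_t\bX_t^\top]$ is invertible. Indeed, in a non-trivial linear combination of the lags, the most recent lag that occurs contributes an innovation term of positive variance that is independent of the rest.

We write $k\in\AN^\tau(j)$ if the causal graph has a directed path from $x_{t,k}$ to $x_{t+\tau,j}$. Paths of length zero count, so that $j\in\AN^0(j)$ and no variable is tested against itself.

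\subsection{Non-ancestors in the population regression}
Fix a target $j$ and a lag $\tau\geq0$, which we mostly drop from the notation, and let
\[
N\coloneqq\{1,\ldots,d\}\setminus\AN^\tau(j).
\]
Insert \eqref{eq:svar} repeatedly into $x_{t+\tau,j}$ until no observation from time $t$ or later is left. This yields
\begin{equation}\label{eq:y}
x_{t+\tau,j}=\mathbf{a}^\top\bX_t+y_t,\qquad y_t\ \text{a linear function of}\ (\epsilon_{t,l})_{l\notin N},\ \beps_{t+1},\ldots,\beps_{t+\tau}.
\end{equation}
In the notation of \citet{SUB25}, $y_t=\xi^\tau_{t+\tau,j}$. For a function $f$, the parameter of ancestor regression is
\[
\bbeta\coloneqq\EE[\bxi_t\bxi_t^\top]^{-1}\EE[\bxi_tf(y_t)].
\]
Their Theorem 1 explains why it is of interest.

\begin{theorem}\label{theo:pop}
Under (A1)--(A3), if $\bbeta$ exists, then $\beta_k=0$ for all $k\notin\AN^\tau(j)$.
\end{theorem}

We denote the regression error by $w_t\coloneqq f(y_t)-\bxi_t^\top\bbeta$ and set $\sigma^2\coloneqq\EE[w_t^2]$.

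\section{Estimation and asymptotics}
Given $T$ consecutive observations, label them $\bx_{1-p},\ldots,\bx_n$ with $n\coloneqq T-p$, and let $m\coloneqq n-\tau$. The method uses the least squares residuals
\begin{align*}
\hat y_t&\quad\text{of}\quad x_{t+\tau,j}\ \text{on}\ \bX_t, && t=1,\ldots,m,\\
\hat\bxi_t&\quad\text{of}\quad \bx_t\ \text{on}\ \bX_t, && t=1,\ldots,n,\\
\hat z_{t,k}&\quad\text{of}\quad x_{t,k}\ \text{on}\ (x_{t,l})_{l\neq k}\ \text{and}\ \bX_t, && t=1,\ldots,n.
\end{align*}
With $S_k\coloneqq\sum_{t=1}^m\hat z_{t,k}^2$, the estimates of \citet{SUB25} are
\begin{equation}\label{eq:hat}
\hat\beta_k\coloneqq\frac1{S_k}\sum_{t=1}^m\hat z_{t,k}f(\hat y_t),\qquad
\hat\sigma^2\coloneqq\frac1{m-d}\sum_{t=1}^m\bigl(f(\hat y_t)-\hat\bxi_t^\top\hat\bbeta\bigr)^2,\qquad
\hvar(\hat\beta_k)\coloneqq\frac{\hat\sigma^2}{S_k},
\end{equation}
and the test statistic is $s_k\coloneqq\hat\beta_k/\hvar(\hat\beta_k)^{1/2}$. On $f$ we impose a domination condition of the kind that is common for two-step estimators, see, e.g., \citet{NM94}.
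\begin{description}
\item[(A4$^*$)] The function $f$ is differentiable and $\EE[f(y_t)^2]<\infty$. There is a function $L\geq|f'|$ with $\EE[L(y_t)^2]<\infty$ such that, with probability tending to one,
\[
|f(\hat y_t)-f(y_t)|\leq L(y_t)\,|\hat y_t-y_t|\quad\text{for all }t\leq m.
\]
\end{description}

\begin{theorem}\label{theo:main}
Assume (A1)--(A3) and (A4$^*$). As $T\to\infty$, for every $k$,
\[
\hat\beta_k=\beta_k+o_p(1)\qquad\text{and}\qquad\hvar(\hat\beta_k)=O_p(1/T).
\]
If $\sigma^2>0$, then $s_k\toD\mathcal N(0,1)$ for all $k\notin\AN^\tau(j)$.
\end{theorem}

Positivity of $\sigma^2$ is implicit in the last step of the original proof, which divides by it. It excludes cases such as $\tau=0$ and $f(x)=x$, where $s_k=0/0$.

\subsection{Admissible nonlinearities}
Besides fourth moments of the innovations, \citet{SUB25} assume their condition (A4): $f$ is differentiable and, for some $\kappa>0$ and all $k$, the variables
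\[
f(y_t)^2,\qquad|f'(y_t)|^{2+\kappa},\qquad|\epsilon_{t,k}f(y_t)|^{1+\kappa},\qquad|\epsilon_{t,k}f'(y_t)|^{1+\kappa}
\]
are integrable. In their Appendix A.4, they expand $f(\hat y_t)-f(y_t)=(f'(y_t)+h_t)(\hat y_t-y_t)$ and use
\begin{equation}\label{eq:unif}
\max_{t\leq m}|h_t|=o_p(1).
\end{equation}
Theorem \ref{theo:main} covers every case in which this step is valid. It also covers their default functions under a single moment condition.

\begin{proposition}\label{prop:suff}
Assume (A1)--(A3), and let $f$ be differentiable with $\EE[f(y_t)^2]<\infty$. Each of the following implies (A4$^*$):
\begin{enumerate}
\item[(i)] (A4) and \eqref{eq:unif} hold;
\item[(ii)] $\EE[\sup_{|v|<\eta}f'(y_t+v)^2]<\infty$ for some $\eta>0$;
\item[(iii)] $f(x)=\operatorname{sign}(x)|x|^\alpha$ with $\alpha>1$, or $f$ is a polynomial of degree $\alpha\geq1$.
\end{enumerate}
\end{proposition}

\subsubsection*{An adversarial setup}
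Differentiability makes the remainder small at each fixed point, but not uniformly over a sample with growing range. Hence \eqref{eq:unif} need not follow from (A4). The next result shows that no other argument can close this gap. It is not needed for Theorem \ref{theo:main}.

\begin{proposition}\label{prop:counter}
There are a model with (A1)--(A3) and finite fourth moments, an analytic $f$ with (A4) and $\sigma^2=1$, and a non-ancestor $k$ for which all three conclusions of Theorem \ref{theo:main} fail. Namely, $|\hat\beta_k|\toP\infty$, $\hvar(\hat\beta_k)\toP\infty$, and $\PP(|s_k|>1.96)\to0.2$.
\end{proposition}

\section{Discussion}
\subsection{Outlook: Independent data}
For $p=\tau=0$, there is no preliminary fit of the response, so $\hat y_t=y_t$. Step 1 of our proof is then void, and $f$ need not be smooth. The other two steps give Theorem 2 of \citet{SB23}, for $\sigma^2>0$, without its assumption of fourth moments.

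\subsection{Conclusion}
The z-test of ancestor regression is valid because the innovations of the non-ancestors are independent of everything else in the population regression. Using the innovations as predictors makes this independence directly available. The only approximation that takes an argument is that of the response, and this is also where a condition on $f$ is unavoidable.

\appendix
\section{Proofs}
\subsection{Additional notation}
We write $\En[g_t]\coloneqq n^{-1}\sum_{t=1}^ng_t$, and $\|\cdot\|$ is the Euclidean or spectral norm. Let
\[
\bV_t\coloneqq\begin{pmatrix}\beps_t\\ \bX_t\end{pmatrix},\qquad
\bth\coloneqq\begin{pmatrix}\bD^{-1}\EE[\beps_tf(y_t)]\\ \mathbf 0\end{pmatrix},\qquad
\bc_k\coloneqq\begin{pmatrix}\bM\mathbf e_k\\ \mathbf 0\end{pmatrix},
\]
where $\mathbf e_k$ is the $k$-th unit vector of $\mathbb{R}^d$. We split $\bV_t$ into $\bU_t\coloneqq(\epsilon_{t,l})_{l\in N}$ and the remaining entries $\bR_t$. Subscripts $U$ and $R$ select the matching parts of a coefficient vector. By \eqref{eq:y}, the three quantities $\bU_t$, $\bX_t$, and $y_t$ depend on disjoint sets of innovations, so they are mutually independent.

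\subsection{Previous work}
We use three classical results.
\begin{itemize}
\item \emph{Ergodic theorem} \citep[Chapter 6]{D19}. If $g_t$ is an integrable, time-invariant function of the i.i.d.\ sequence $(\beps_{t+i})_{i\in\mathbb Z}$, then $\En[g_t]\to\EE[g_t]$ almost surely. In particular, the Gram matrices below are invertible with probability tending to one, and we work on that event.
\item \emph{Central limit theorem} \citep[Theorem 6.4.2]{BD91}. If $g_t$ is strictly stationary, $q$-dependent for a fixed $q$, centered, and uncorrelated over time, with variance $v\in(0,\infty)$, then $\sqrt n\,\En[g_t]\toD\mathcal N(0,v)$.
\item \emph{Partial regression} \citep{FW33,L63}. In a design of full column rank, let $\hat{\mathbf z}$ be the residual of column $k$ on the other columns. The $k$-th least squares coefficient for a response $\mathbf F$ is $\hat{\mathbf z}^\top\mathbf F/\|\hat{\mathbf z}\|^2$, and the $k$-th diagonal entry of the inverse Gram matrix is $1/\|\hat{\mathbf z}\|^2$.
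\end{itemize}
Also, identically distributed, square integrable $g_t$ satisfy
\begin{equation}\label{eq:max}
\max_{t\leq n}\|g_t\|=o_p(\sqrt n),
\end{equation}
as $n\PP(\|g_1\|^2>\eta n)\leq\eta^{-1}\EE[\|g_1\|^2\,1\{\|g_1\|^2>\eta n\}]\to0$ for every $\eta>0$. All other rates come from the following familiar observation.

\begin{lemma}\label{lemm:orth}
Let $K\subseteq\{1,\ldots,d\}$, and let $u_t$ be a fixed linear combination of $(\epsilon_{t,l})_{l\in K}$. Let $g_t$ be a square integrable, time-invariant function of $(\epsilon_{t,l})_{l\notin K}$ together with either (a) $(\beps_s)_{s<t}$ or (b) $(\beps_s)_{s>t}$. Then the $u_tg_t$ are centered and uncorrelated with variance $\EE[u_t^2]\EE[g_t^2]$. Hence, $\En[u_tg_t]=O_p(n^{-1/2})$.
\end{lemma}
\begin{proof}
Independence of $u_t$ and $g_t$ gives the mean and the variance. For $s<t$, the product $u_sg_su_tg_t$ has a centered factor that is independent of the other three: $u_t$ in case (a), and $u_s$ in case (b). The rate follows from Chebyshev's inequality.
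\end{proof}

\subsection{Proof of Theorem \ref{theo:pop}}
This is the calculation of \citet{SB23}. From $\bxi_t=\bM^{-1}\beps_t$ we get $\bbeta=\bM^\top\bD^{-1}\EE[\beps_tf(y_t)]$, so that
\begin{equation}\label{eq:pop}
\beta_k=\bc_k^\top\bth\qquad\text{and}\qquad w_t=f(y_t)-\bV_t^\top\bth .
\end{equation}
Since $\bU_t$ is centered and independent of $y_t$, we have $\bth_U=\mathbf 0$. The vector $\bc_k$ is supported on $k$ and its instantaneous children, and a child of a non-ancestor is a non-ancestor. Thus $(\bc_k)_R=\mathbf 0$ for $k\in N$, and $\beta_k=0$. \qed

\subsection{Proof of Theorem \ref{theo:main}}
Extend the response by zeros: let $F_t\coloneqq f(\hat y_t)$ for $t\leq m$ and $F_t\coloneqq0$ for $m<t\leq n$. Let $\hat\bth$ be the least squares coefficient of $F_t$ on $\bV_t$ over $t=1,\ldots,n$. With $r_t\coloneqq F_t-f(y_t)$ and \eqref{eq:pop}, the normal equations are
\begin{equation}\label{eq:normal}
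\En[\bV_t\bV_t^\top](\hat\bth-\bth)=\En[\bV_tw_t]+\En[\bV_tr_t].
\end{equation}

\paragraph{Step 1: The error in the response.} We show that
\begin{equation}\label{eq:r}
\En[r_t^2]=o_p(1)\qquad\text{and}\qquad\sqrt n\,\En[\bU_tr_t]=o_p(1).
\end{equation}
By \eqref{eq:y}, $\hat y_t-y_t=\bX_t^\top\bdel$ with $\bdel\coloneqq-(\sum_{t\leq m}\bX_t\bX_t^\top)^{-1}\sum_{t\leq m}\bX_ty_t$. Apply Lemma \ref{lemm:orth}(a) to each of the finitely many innovations in $y_t$, and then \eqref{eq:max} to $\bX_t$. This gives
\begin{equation}\label{eq:delta}
\bdel=O_p(n^{-1/2})\qquad\text{and}\qquad\max_{t\leq m}|\hat y_t-y_t|=o_p(1).
\end{equation}
By stationarity, the $\tau$ indices $t>m$ contribute $O_p(1/n)$ to $\En[r_t^2]$ and to $\En[\bU_tr_t]$. So (A4$^*$) and the independence of $y_t$ and $\bX_t$ yield
\[
\En[r_t^2]\leq\|\bdel\|^2\,\En\bigl[L(y_t)^2\|\bX_t\|^2\bigr]+O_p(1/n)=O_p(1/n).
\]
For the second claim, fix $\eta>0$ and set
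\[
\rho_\eta(y)\coloneqq\min\biggl\{2L(y),\ \sup_{0<|v|<\eta}\Bigl|\frac{f(y+v)-f(y)}{v}-f'(y)\Bigr|\biggr\}.
\]
By (A4$^*$) and \eqref{eq:delta}, with probability tending to one, $|r_t-f'(y_t)\bX_t^\top\bdel|\leq\rho_\eta(y_t)\|\bX_t\|\|\bdel\|$ for all $t\leq m$. Therefore,
\[
\bigl\|\sqrt n\,\En[\bU_tr_t]\bigr\|\leq\sqrt n\|\bdel\|\biggl(\Bigl\|\frac1n\sum_{t\leq m}f'(y_t)\bU_t\bX_t^\top\Bigr\|+\frac1n\sum_{t\leq m}\rho_\eta(y_t)\|\bU_t\|\|\bX_t\|\biggr)+o_p(1).
\]
As $\bU_t$, $\bX_t$, and $y_t$ are independent and $\bU_t$ is centered, the ergodic theorem shows that the bracket converges to $0+\EE[\rho_\eta(y_t)]\,\EE\|\bU_t\|\,\EE\|\bX_t\|$. This limit tends to zero as $\eta\downarrow0$ by dominated convergence. The factor $\sqrt n\|\bdel\|$ is $O_p(1)$ and does not depend on $\eta$, so \eqref{eq:r} follows.

\paragraph{Step 2: Consistency.} The matrix $\En[\bV_t\bV_t^\top]$ converges to the invertible matrix $\operatorname{diag}(\bD,\EE[\bX_t\bX_t^\top])$. We have $\EE[\beps_tw_t]=\mathbf 0$ by the choice of $\bth$, and $\EE[\bX_tw_t]=\mathbf 0$ because $\bX_t$ is centered and independent of $w_t$. So the first term on the right of \eqref{eq:normal} is $o_p(1)$. The second is $o_p(1)$ by \eqref{eq:r} and the Cauchy--Schwarz inequality. Hence, $\hat\bth\toP\bth$.

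By \eqref{eq:var}, $\bV_t$ is the image of $(\bx_t^\top,\bX_t^\top)^\top$ under the invertible matrix
$\left(\begin{smallmatrix}\bM&-\bM\mathbf A\\ \mathbf 0&I\end{smallmatrix}\right)$,
whose $k$-th column is $\bc_k$. Let $\tilde S_k\coloneqq\sum_{t=1}^n\hat z_{t,k}^2$. Partial regression for the fit of $F_t$ on $\bx_t$ and $\bX_t$ gives the exact identities
\[
\frac{S_k}{\tilde S_k}\,\hat\beta_k=\frac1{\tilde S_k}\sum_{t=1}^n\hat z_{t,k}F_t=\bc_k^\top\hat\bth
\qquad\text{and}\qquad
\frac n{\tilde S_k}=\bc_k^\top\En[\bV_t\bV_t^\top]^{-1}\bc_k .
\]
The difference $\tilde S_k-S_k$ consists of $\tau$ squared residuals from a fit with convergent coefficients, so it is $O_p(1)$. Consequently,
\begin{equation}\label{eq:link}
\hat\beta_k=(1+o_p(1))\,\bc_k^\top\hat\bth\qquad\text{and}\qquad\frac n{S_k}\toP\omega_k\coloneqq\sum_{l=1}^d\frac{M_{lk}^2}{D_{ll}}>0 .
\end{equation}
With \eqref{eq:pop}, we get $\hat\bbeta\toP\bbeta$. Moreover, $\hat\bxi_t=\bxi_t-\En[\bxi_t\bX_t^\top]\En[\bX_t\bX_t^\top]^{-1}\bX_t$ with $\En[\bxi_t\bX_t^\top]\toP\mathbf 0$. So there is a vector $\mathbf b=o_p(1)$, the same for all $t\leq m$, with
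\[
f(\hat y_t)-\hat\bxi_t^\top\hat\bbeta=w_t+r_t+\bV_t^\top\mathbf b .
\]
The empirical mean squares of the last two terms are $o_p(1)$. Thus $\hat\sigma^2\toP\sigma^2$ and
\begin{equation}\label{eq:varlim}
n\,\hvar(\hat\beta_k)\toP\omega_k\sigma^2 .
\end{equation}

\paragraph{Step 3: The Gaussian limit.} The rows of \eqref{eq:normal} that belong to $\bU_t$ read, since $\bth_U=\mathbf 0$,
\[
\En[\bU_t\bU_t^\top]\,\sqrt n\,\hat\bth_U=\sqrt n\,\En[\bU_tw_t]+\sqrt n\,\En[\bU_tr_t]-\sqrt n\,\En[\bU_t\bR_t^\top]\,(\hat\bth_R-\bth_R).
\]
By \eqref{eq:y}, \eqref{eq:pop}, and $\bth_U=\mathbf 0$, the error $w_t$ is a function of $(\epsilon_{t,l})_{l\notin N}$ and $\beps_{t+1},\ldots,\beps_{t+\tau}$. So the first term on the right is $O_p(1)$ by Lemma \ref{lemm:orth}(b). The second is $o_p(1)$ by \eqref{eq:r}. The third is $O_p(1)\,o_p(1)$ by Lemma \ref{lemm:orth}(a) and Step 2. On the left, $\En[\bU_t\bU_t^\top]$ converges to $\operatorname{diag}(D_{ll}:l\in N)$.

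Let $k\in N$. As $(\bc_k)_R=\mathbf 0$, we conclude from \eqref{eq:link} that
\[
\sqrt n\,\hat\beta_k=\sqrt n\,\En[u_tw_t]+o_p(1),\qquad\text{where}\quad u_t\coloneqq\sum_{l\in N}\frac{M_{lk}}{D_{ll}}\,\epsilon_{t,l}\quad\text{and}\quad\EE[u_t^2]=\omega_k .
\]
The sequence $u_tw_t$ is strictly stationary and $\tau$-dependent. By Lemma \ref{lemm:orth}(b), it is centered and uncorrelated with variance $\omega_k\sigma^2>0$. Hence $\sqrt n\,\hat\beta_k\toD\mathcal N(0,\omega_k\sigma^2)$, and \eqref{eq:varlim} gives $s_k\toD\mathcal N(0,1)$. \qed

\subsection{Proof of Proposition \ref{prop:suff}}
For (i), take $L\coloneqq|f'|+1$. For (ii), take $L(y)\coloneqq\sup_{|v|<\eta}|f'(y+v)|$, and combine the mean value theorem with \eqref{eq:delta}, whose derivation does not involve $f$. In case (iii), $\EE[f(y_t)^2]<\infty$ means $\EE|y_t|^{2\alpha}<\infty$. Since $\sup_{|v|<1}|f'(y+v)|\leq C(1+|y|)^{\alpha-1}$ for a constant $C$, condition (ii) holds. \qed

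\subsection{Proof of Proposition \ref{prop:counter}}
Take $d=2$, $p=1$, $\mathbf B_0=\mathbf B_1=\mathbf 0$, $\tau=0$, $j=1$, and $k=2$. Then $m=n$, $y_t=\epsilon_{t,1}$, and $\bX_t=\beps_{t-1}$. Let $\PP(\epsilon_{t,1}=i)$ be proportional to $|i|^{-6}$ for $i\in\mathbb Z\setminus\{0\}$. Let $\epsilon_{t,2}$ be symmetric, with absolute value $1$ with probability $0.8$ and $11$ with probability $0.2$, so that its variance is $25$. Both have finite fourth moments. Put
\[
f(x)\coloneqq\cos(\pi x)+e^{x^2}\sin^2(\pi x).
\]
On the integers, $|f|=1$ and $f'=0$, so (A4) holds. By symmetry, $\bbeta=\mathbf 0$, and hence $\sigma^2=1$. We show that one observation dominates the responses $F_t=f(\hat y_t)$.

Let $t^*$ be the first index in $\{1,\ldots,n\}$ that maximizes $|y_t|$, and set $Y\coloneqq|y_{t^*}|$ and $b\coloneqq n^{0.19}$. For some $c>0$, we have $\PP(Y<b)\leq\exp(-cnb^{-5})\to0$. The probability that two of the $|y_t|$ share a value of at least $b$ is $O(n^2b^{-11})\to0$. So, with probability tending to one, $Y\geq b$ and $|y_t|\leq Y-1$ for all $t\neq t^*$.

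Conditioning on $t^*$ and $Y$ at most truncates $|y_{t^*-1}|$ from above. Therefore $\bX_{t^*}$ is tight, and it takes values in $\mathbb Z^2\setminus\{\mathbf 0\}$. The sequence $\bX_ty_t$ is $1$-dependent. By Lemma \ref{lemm:orth}(a) and the central limit theorem, $\sqrt n\,\mathbf v^\top\bdel$ has a non-degenerate Gaussian limit for each fixed $\mathbf v\neq\mathbf 0$. A union bound over finitely many $\mathbf v$ now shows that $|\hat y_{t^*}-y_{t^*}|=|\bX_{t^*}^\top\bdel|\geq1/n$ with probability tending to one. By \eqref{eq:delta}, we may also assume $\max_t|\hat y_t-y_t|\leq1/4$. On these events,
\[
F_{t^*}\geq n^{-2}e^{(Y-1/4)^2}-1\qquad\text{and}\qquad|F_t|\leq1+e^{(Y-3/4)^2}\quad\text{for }t\neq t^* .
\]
The exponents differ by $Y-1/2\geq n^{0.19}-1/2$. Thus $F_{t^*}/n\toP\infty$ and $\sum_{t\neq t^*}|F_t|=o_p(F_{t^*})$.

The argument for \eqref{eq:delta}, applied to the fit of $\epsilon_{t,2}$ on $\epsilon_{t,1}$ and $\bX_t$, gives $\max_t|\hat z_{t,2}-\epsilon_{t,2}|=o_p(1)$. Hence,
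\[
S_2/n\toP25\qquad\text{and}\qquad S_2\hat\beta_2=F_{t^*}\bigl(\epsilon_{t^*,2}+o_p(1)\bigr).
\]
As $\tau=0$, partial regression shows that $\hat\bbeta$ is the least squares coefficient of $F_t$ on $\hat\bxi_t$. The leverage of $t^*$ in this fit is $O_p(\max_t\|\hat\bxi_t\|^2/n)$, which is $o_p(1)$ by \eqref{eq:max}. So $n\hat\sigma^2=F_{t^*}^2(1+o_p(1))$. It follows that $|\hat\beta_2|$ and $\hvar(\hat\beta_2)$ diverge in probability, and that
\[
s_2=\epsilon_{t^*,2}/5+o_p(1).
\]
The index $t^*$ is independent of the second series. Therefore $|\epsilon_{t^*,2}|/5$ equals $2.2$ with probability $0.2$, and it equals $1/5$ otherwise. \qed

\end{document}
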